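# A Direct Convergence Proof for the Proximal Point Algorithm for Strongly Quasiconvex Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Iusem and Lara on the proximal point method for pseudomonotone equilibrium problems in $\mathbb R^n$. The bifunction is semicontinuous, strongly quasiconvex in its second argument, and satisfies a Lipschitz-type condition with a small enough constant; the regularization parameters lie in a prescribed interval. One backward induction shows that the iterates form a Cauchy sequence, so the existence of a solution is a consequence of the proof rather than an ingredient. The same argument gives a linear rate and a larger parameter interval, and it allows pseudomonotonicity to be replaced by the vanishing of the bifunction on the diagonal.

**Keywords** Proximal point algorithms · Equilibrium problems · Strong quasiconvexity · Gap functions · Linear convergence

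## 1 Introduction

The equilibrium problem, which goes back to Ky Fan [5], is a common format for minimization problems, variational inequalities and fixed point problems. Most algorithms for it require a bifunction which is convex in its second argument. Iusem and Lara [10, Theorem 3.1] proved that a proximal point method converges for pseudomonotone bifunctions which are only strongly quasiconvex in that argument, under semicontinuity assumptions, a Lipschitz-type condition and bounds on the parameters. Variants of their method are studied in [3,7] and surveyed in [8]. A different method, which uses a linesearch and requires no monotonicity, appears in [17].

The proof in [10] has three stages. First, a solution is obtained from an existence theorem based on asymptotic functions [9], combined with a coercivity theorem from [11]. Second, an inequality for proximity operators, also from [11], leads to two alternative estimates, each of which shows that the distance to that solution does not increase (Fejér monotonicity). Third, the cluster points of the iterates are shown to be solutions.

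The closest later work, and the simplest proof known to us, is due to Després and Pischke [2]. Working in Hadamard spaces, they replace the third stage by a quantitative argument, remove a joint semicontinuity assumption, admit the endpoints of the parameter interval, and obtain an error bound of order $k^{-1/2}$. They retain Fejér monotonicity, and hence need a solution in advance. They obtain it from the KKM lemma and weak compactness.

In this paper we dispense with all three stages by comparing each iterate with the *later iterates*, rather than with a solution. We evaluate the objective of the subproblem at one test point, and then apply the Lipschitz-type condition in a backward induction. This shows that the optimal values of the subproblems are summable, and that each of them controls the distance from the current iterate to all later ones. No existence theorem for equilibria, proximity operator inequality, inner product identity or subsequence is used. Compactness serves only to check that the subproblems have minimizers.

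Some ingredients have earlier sources. The optimal value of the subproblem is, up to sign, the regularized gap function of Fukushima [6] and Mastroeni [13]. Our test point estimate is a quantitative form of the computation which justifies the stopping rule in [10, Proposition 3.2]. Trapping the tail of a sequence in shrinking sublevel sets is the idea behind Ekeland's principle [4], which was adapted in [1,14] to bifunctions satisfying the exact triangle inequality. What we add is that strong quasiconvexity absorbs the quadratic error in that inequality at each step, so that the errors do not accumulate.

Section 2 contains the definitions and the solvability of the subproblems. In Sect. 3 we prove convergence and derive the theorem of Iusem and Lara, along with a rate. Section 4 gives two examples on the role of the assumptions.

## 2 Preliminaries and Notation

Throughout, $K$ is a nonempty, closed and convex subset of $\mathbb R^n$. We abbreviate lower and upper semicontinuous by lsc and usc. Empty sums are zero.

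Following Polyak [16], we call $h:K\to\mathbb R$ *strongly quasiconvex with modulus* $\gamma>0$ if, for all $x,y\in K$ and $\lambda\in[0,1]$,

$$h(x+\lambda(y-x))\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac{\gamma}{2}\|y-x\|^2. \tag{2.1}$$

A bifunction $f:K\times K\to\mathbb R$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in K$.

The next fact is known (see [11]). It is needed only to ensure that the iterates exist, and we include a proof.

**Lemma 2.1** *Let $h:K\to\mathbb R$ be lsc and strongly quasiconvex, $x\in K$ and $\beta>0$. Then $h+\frac1{2\beta}\|\cdot-x\|^2$ attains its minimum on $K$.*

*Proof* It suffices to minimize over the closed set $L=\{y\in K:h(y)\le h(x)\}$, so we only need to show that $L$ is bounded. Let $\mu$ be the minimum of $h$ on the compact set $\{z\in K:\|z-x\|\le1\}$. If $y\in L$ and $r:=\|y-x\|\ge1$, then (2.1) with $\lambda=1/r$ gives $\mu\le h(x)-\frac\gamma2(r-1)$, which bounds $r$. $\square$

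## 3 Convergence of the Proximal Point Algorithm for Equilibrium Problems

Given $f:K\times K\to\mathbb R$, we write $S(K,f)$ for the set of solutions of the problem

$$\text{find }\bar x\in K\text{ such that } f(\bar x,y)\ge0\quad\forall\,y\in K. \tag{3.1}$$

We label the assumptions as in [10].

- (A0) $f(x,x)=0$ for all $x\in K$.
- (A1) $f$ is usc in its first argument and lsc in its second argument.
- (A2) $f$ is pseudomonotone.
- (A3) $f$ is lsc on $K\times K$.
- (A4) All the functions $f(x,\cdot)$, $x\in K$, are strongly quasiconvex with modulus $\gamma>0$.
- (A5) For some $\eta\ge0$ and all $x,y,z\in K$,
$$f(x,z)\le\big[f(x,y)+\eta\|x-y\|^2\big]+\big[f(y,z)+\eta\|y-z\|^2\big].$$
- (A6) $12\eta<\gamma$.

Assumption (A5) is the Lipschitz-type condition of Mastroeni [12]. The method under study is the following.

> **Algorithm 1** ([10])
>
> **Step 0.** Choose $x^1\in K$ and positive numbers $\{\beta_k\}_k$. Set $k=1$.
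>
> **Step 1.** Choose any
> $$x^{k+1}\in\operatorname*{argmin}_{y\in K}\Big(f(x^k,y)+\frac1{2\beta_k}\|y-x^k\|^2\Big). \tag{3.2}$$
>
> **Step 2.** Stop if $x^{k+1}=x^k$. Otherwise, increase $k$ by one and return to Step 1.

Under (A1) and (A4), Step 1 can always be carried out, by Lemma 2.1.

The theorem of Iusem and Lara assumes (A1)–(A6) and $\frac1{\gamma-8\eta}<\beta_k<\frac1{4\eta}$. We will use only (A0), (A1), (A4), (A5) and the following condition.

- (B) There exists $b>0$ such that $2\eta\le1/\beta_k\le b$ for all $k$, and
$$c:=\frac{\gamma^2}{8(\gamma+b)}>\eta.$$

**Remark 3.1** These requirements follow from those of [10].

(i) As observed in [10], (A2) and (A5) imply (A0). Indeed, (A5) with $x=y=z$ reads $f(x,x)\ge0$, and then (A2) gives $f(x,x)\le0$.

(ii) If (A6) holds and $2\eta\le1/\beta_k\le\gamma-8\eta$ for all $k$, then (B) holds with $b=\gamma-8\eta>0$, because
$$c>\frac{\gamma^2-b^2}{8(\gamma+b)}=\frac{\gamma-b}8=\eta .$$

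Let $-e_k$ denote the optimal value of the subproblem (3.2). Thus

$$-e_k\le f(x^k,y)+\frac1{2\beta_k}\|y-x^k\|^2\quad\forall\,y\in K,\quad\text{with equality for }y=x^{k+1}. \tag{3.3}$$

Under (A0), the choice $y=x^k$ shows that $e_k\ge0$. A better test point gives our first estimate.

**Proposition 3.1** *Suppose that (A0), (A4) and (B) hold. Then, at each iteration $k$,*

$$c\|y-x^k\|^2\le e_k+\max\{0,f(x^k,y)\}\quad\forall\,y\in K. \tag{3.4}$$

*Proof* Apply (3.3) at $x^k+\lambda(y-x^k)$, with $\lambda\in[0,1]$. By (A4), (A0) and $1/\beta_k\le b$,

$$-e_k\le\max\{0,f(x^k,y)\}-\frac\lambda2\big(\gamma-\lambda(\gamma+b)\big)\|y-x^k\|^2 .$$

Now take $\lambda=\frac{\gamma}{2(\gamma+b)}$. $\square$

If the algorithm stops at iteration $k$, then $e_k=0$, and (3.4) shows that $x^k\in S(K,f)$. Continuing the sequence by the constant $x^k$ then respects (3.2), so we regard $\{x^k\}_k$ as infinite in all cases.

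The next proposition is the main step.

**Proposition 3.2** *Suppose that (A0), (A4), (A5) and (B) hold, and let $\theta:=1-\eta/c>0$. Then, whenever $1\le k\le m$,*

$$c\|x^k-x^m\|^2\le e_k, \tag{3.5}$$

$$f(x^k,x^m)+\eta\|x^k-x^m\|^2\le-\theta\sum_{j=k}^{m-1}e_j. \tag{3.6}$$

*Proof* Fix $m$ and use downward induction on $k$. Both inequalities are clear for $k=m$. Let $k<m$, and apply (A5) to $x^k,x^{k+1},x^m$. The first bracket is at most $-e_k$, by the equality in (3.3) and $\eta\le\frac1{2\beta_k}$. The second bracket is bounded by (3.6) for $k+1$. Hence

$$f(x^k,x^m)\le-e_k-\theta\sum_{j=k+1}^{m-1}e_j. \tag{3.7}$$

In particular $f(x^k,x^m)\le0$, so (3.4) with $y=x^m$ is (3.5). Multiplying (3.5) by $\eta/c=1-\theta$ and adding the result to (3.7), we obtain (3.6). $\square$

We can now prove convergence.

**Theorem 3.1** *Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and suppose that (A0), (A1), (A4), (A5) and (B) hold. Then every sequence $\{x^k\}_k$ generated by Algorithm 1 converges to a point $\bar x\in S(K,f)$. Moreover,*

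$$f(\bar x,y)\ge c\|y-\bar x\|^2\quad\forall\,y\in K. \tag{3.8}$$

*Proof* For $k\le m$, using (3.6), (3.3) and (3.5) in this order, we get

$$\theta\sum_{j=k}^{m-1}e_j\le-f(x^k,x^m)\le e_k+\frac b2\|x^k-x^m\|^2\le\Big(1+\frac b{2c}\Big)e_k. \tag{3.9}$$

The case $k=1$ shows that $\sum_je_j<+\infty$, so $e_k\to0$. By (3.5), $\{x^k\}_k$ is a Cauchy sequence. Let $\bar x\in K$ be its limit. Since $f(\cdot,y)$ is usc, letting $k\to+\infty$ in (3.4) yields

$$c\|y-\bar x\|^2\le\max\{0,f(\bar x,y)\}\quad\forall\,y\in K.$$

For $y\ne\bar x$ the left-hand side is positive, so the maximum equals $f(\bar x,y)$. Together with (A0), this proves (3.8), and hence $\bar x\in S(K,f)$. $\square$

The following corollary contains [10, Theorem 3.1], in which (A3) is also assumed and the parameters lie in the smaller interval $]\frac1{\gamma-8\eta},\frac1{4\eta}[$.

**Corollary 3.1** *Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Suppose that (Ai) holds for $i=1,2,4,5,6$, and that $2\eta\le1/\beta_k\le\gamma-8\eta$ for all $k$. Then Algorithm 1 is well defined, $S(K,f)$ consists of exactly one point, and every sequence generated by Algorithm 1 converges to that point.*

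*Proof* The iterates exist by Lemma 2.1. By Remark 3.1 and Theorem 3.1, they converge to some $\bar x\in S(K,f)$. If $y\in S(K,f)$, then $f(y,\bar x)\ge0$. Thus $f(\bar x,y)\le0$ by (A2), and $y=\bar x$ by (3.8). $\square$

This completes the proof of the theorem of Iusem and Lara. The rest of the section records by-products, beginning with the rate contained in (3.9).

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $M:=\frac{b+2c}{2(c-\eta)}>1$. Then*

$$\|x^k-\bar x\|^2\le\frac{Me_1}c\Big(1-\frac1M\Big)^{k-1}\quad\forall\,k\ge1. \tag{3.10}$$

*In particular, under the assumptions of Corollary 3.1,*

$$\|x^k-\bar x\|^2\le\frac{400\,e_1}\gamma\Big(\frac{24}{25}\Big)^{k-1}\quad\forall\,k\ge1.$$

*Proof* Set $r_k=\sum_{j\ge k}e_j$. By (3.9), $r_k\le Me_k$, so $r_{k+1}=r_k-e_k\le(1-1/M)r_k$. Letting $m\to+\infty$ in (3.5) gives $c\|x^k-\bar x\|^2\le e_k\le r_k$, and (3.10) follows.

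Now take $b=\gamma-8\eta$, so that $\gamma/3<b\le\gamma$ by (A6). Then $c\ge\gamma/16$, and

$$c-\eta=\frac{b^2}{8(\gamma+b)},\qquad b+2c=\frac{(\gamma+2b)^2}{4(\gamma+b)}.$$

Hence $M=(2+\gamma/b)^2<25$. $\square$

We also recover Lara's convergence result for minimization [11] (see [15] for Hadamard spaces and rates).

**Corollary 3.3** *Let $h:K\to\mathbb R$ be lsc and strongly quasiconvex, and suppose that $\inf_k\beta_k>0$. Then every sequence generated by Algorithm 1 for $f(x,y)=h(y)-h(x)$ converges to the unique minimizer of $h$ on $K$.*

*Proof* Assumptions (A0), (A1) and (A4) are immediate, (A5) holds with $\eta=0$, and (B) holds with $b=1/\inf_k\beta_k$. Theorem 3.1 applies, and (3.8) gives $h(y)>h(\bar x)$ for all $y\in K\setminus\{\bar x\}$. $\square$

**Remark 3.2** (i) Propositions 3.1 and 3.2 and Theorem 3.1 use the linear structure only to select the point between $x^k$ and $y$ at distance $\lambda\|y-x^k\|$ from $x^k$. Provided that the iterates exist, they therefore hold with the same proofs when $K$ is a complete geodesic metric space and (2.1) is read along geodesics. This includes Hadamard spaces and closed convex subsets of Banach spaces.

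(ii) The existence results [10, Proposition 3.1] and [2, Theorem 3.9] do not assume (A5), and we do not recover them in that generality. Our argument shows that the convergence theorem does not need them.

## 4 Examples of Equilibrium Problems Without Pseudomonotonicity

The first example satisfies the assumptions of Theorem 3.1, but not those of the convergence theorems in [2,10].

**Example 4.1** Let $K=\mathbb R^n$ and

$$f(x,y)=\|y\|^2-\|x\|^2+\|y-x\|.$$

Clearly (A0) and (A1) hold. Each $f(x,\cdot)$ is strongly convex with modulus $2$, which gives (A4) with $\gamma=2$. The triangle inequality gives (A5) with $\eta=0$. By Theorem 3.1, Algorithm 1 converges to a solution whenever $\inf_k\beta_k>0$.

On the other hand, $f(x,-x)=f(-x,x)=2\|x\|$, so (A2) fails. Writing

$$f(x,y)=\|y-x\|^2+2\langle x,y-x\rangle+\|y-x\|,$$

we see that $S(K,f)=\{x:\|x\|\le\frac12\}$. Thus (A2) cannot be replaced by (A0) in the uniqueness assertion of Corollary 3.1.

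The second example shows that the inequality $c>\eta$ cannot be deleted from (B). We do not claim that this threshold is optimal.

**Example 4.2** Let $K=\mathbb R$ and $f(x,y)=(y-x)^2-(y-x)$. Then (A0), (A1) and (A4) hold, with $\gamma=2$. Since

$$f(x,z)-f(x,y)-f(y,z)=2(y-x)(z-y)\le(y-x)^2+(z-y)^2,$$

(A5) holds with $\eta=1$. The choice $\beta_k=\frac12$, $b=2$ satisfies $2\eta\le1/\beta_k\le b$, but $c=\frac18<\eta$. Here $f(x,x+\frac12)=-\frac14$ for every $x$, so there is no solution, and the iterates $x^{k+1}=x^k+\frac14$ diverge.
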